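\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corol}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cV}{\mathcal V}
\newcommand{\cO}{\mathcal O}
\newcommand{\Dt}{\Delta t}
\newcommand{\dmin}{\underline d}
\newcommand{\vmax}{\overline v}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[The corner criterion for rectangular vehicles]
{A Short Proof of the Corner Criterion for Collision Avoidance of
Rectangular Vehicles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A rectangular vehicle moves among rectangular obstacles. All half lengths
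are at least $\dmin>0$, and the corners of the vehicle have speed at most
$\vmax$ relative to those of the obstacles. Xausa, Baier, Bokanowski and
Gerdts showed that, after a collision-free start and for time steps with
$\vmax\Dt<\dmin$, a collision at a discrete time can be excluded by testing
corners only. We replace their analysis of crossing configurations by one
observation on the penetration depth of two rectangles. The proof is short
and self-contained, and it works for $\vmax\Dt\le 2\dmin$, which is optimal.
If the corners are tested with a margin $\eps$ and $\vmax\Dt<2\eps$, the
same method excludes collisions on the whole time interval.
\end{abstract}

\maketitle

\noindent{\small{\bf Keywords:} collision avoidance, level set functions,
penetration depth, Minkowski difference, time discretization.}

\section{Motivation}

This note concerns a cheap test for collisions between moving rectangles:
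one checks that no corner of either rectangle lies in the other. Two
rectangles forming a cross pass this test although they intersect. The
question is how often the test must be repeated along a motion so that such
a position cannot be reached unnoticed.

The question arises in the computation of safety regions for cars.
Reachable sets under state constraints can be obtained from a
Hamilton-Jacobi-Bellman (HJB) equation \cite{BFZ}, also when the obstacles
move \cite{BZ}. The constraint has to be evaluated at every grid point, and
for this reason Xausa, Baier, Bokanowski and Gerdts \cite{XBBG} use an
explicit level set function which encodes the corner test. Corner
constraints are also used in trajectory optimization, see
\cite{LS,FML,KHOS}.

The main result proved in \cite{XBBG} justifies this choice (Lemma~4.3 and
Corollary~4.5; we use the numbering of the arXiv version). Let $\dmin$ be
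the smallest half length of the rectangles, and let $\vmax$ bound the
relative speeds of their corners. If the vehicle is disjoint from the
obstacles at one time, and the test is passed after a step $\Dt$ with
$\vmax\Dt<\dmin$, then it is again disjoint from them. We call this the
\emph{corner criterion}, and it is the result that we reprove. The HJB
characterization of reachable sets, which \cite[Theorem~3.5]{XBBG} recalls
from \cite{BZ} without proof, is independent of it and is neither used nor
reproved here.

The only earlier proof of the criterion that we know is the original one.
It attaches a central segment to each rectangle and shows that neither
rectangle can reach the segment of the other. It then sorts out, with the
help of a series of drawings, the ways in which the sides can cross, and
excludes three remaining configurations by comparing lengths.

Our proof follows a single number, the signed penetration depth $\delta$.
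It is negative exactly when the rectangles are disjoint, and it changes at
speed at most $\vmax$. We show that the corner test fails whenever
$0\le\delta\le2\dmin$. A step with $\vmax\Dt\le2\dmin$ cannot jump over this
interval, and the criterion follows. No configurations have to be
classified, and the admissible time step is doubled.

The tools are classical. The description of collisions by the Minkowski
difference, whose sides correspond to contacts between a corner and a side,
was developed for motion planning by Lozano-P\'erez \cite{LP}. For the
penetration depth see \cite{CC,DHKS}, and for its expression by support
functions see \cite{ZLB,G}. Bounding the motion between two sampled
positions is a standard technique in collision checking \cite{SSL}. What we
add is the observation that, for rectangles at depth at most $2\dmin$, a
corner which realizes the depth lies in the other rectangle. We use nothing
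beyond elementary facts on convex sets in the plane.

The note is organized as follows. Section~2 fixes the assumptions and the
level set function. Section~3 contains the two lemmas on the penetration
depth. In Section~4 we deduce the criterion and then treat the times between
two steps. Section~5 gives examples, one of which shows that the bound
$2\dmin$ is optimal, and Section~6 concludes.

\section{Problem setting and modelling}

\subsection{Vehicle and obstacles}
A \emph{rectangle} is a closed set
\begin{equation}\label{eq:rect}
  A=C+R_\psi\big([-\ell_x,\ell_x]\times[-\ell_y,\ell_y]\big),
\end{equation}
where $C\in\R^2$, $R_\psi$ is the rotation by the angle $\psi$, and
$\ell_x,\ell_y>0$ are the \emph{half lengths}. Norms and distances are
Euclidean.

At time $s\in[0,T]$ the vehicle is a rectangle $\cV(s)$ with corners
$X_j(s)$, and the obstacles are rectangles $\cO_i(s)$ with corners
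$X^i_j(s)$, where $1\le i\le k$ and $1\le j\le4$. We assume throughout:
\begin{itemize}
\item[(H1)] All half lengths are at least $\dmin>0$.
\item[(H2)] The corners are absolutely continuous in $s$, and for all
$i,j,j'$,
\[
  \|\dot X_j(s)-\dot X^i_{j'}(s)\|\le\vmax
  \quad\text{for almost every }s\in[0,T].
\]
\end{itemize}
These are the constants of \cite[Lemma~4.3]{XBBG}. All the rectangles may
translate and rotate, and no particular car model is required. A time $s$ is
\emph{collision-free} if $\cV(s)\cap\cO_i(s)=\emptyset$ for every $i$. We
fix times $0=t_0<\dots<t_N=T$ and put $\Dt_n:=t_{n+1}-t_n$.

\subsection{Level set function for the corner test}
For $A$ as in \eqref{eq:rect} and $Y\in\R^2$, let%
\footnote{The arXiv version of \cite{XBBG} prints a maximum in this formula.
The property stated and used there, namely that the function is negative
exactly outside the rectangle, requires the minimum.}
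\[
  d_A(Y):=\min(\ell_x-|y_1|,\ \ell_y-|y_2|),
  \qquad (y_1,y_2):=R_{-\psi}(Y-C).
\]
This function is positive in the interior of $A$, zero on its boundary and
negative outside. Since it is $1$-Lipschitz, we have
$\dist(Y,A)\ge-d_A(Y)$. Along the motion, the level set function of
\cite{XBBG} takes the value
\[
  g(s):=\max_{i,j}\ \max\Big(d_{\cV(s)}\big(X^i_j(s)\big),\
                             d_{\cO_i(s)}\big(X_j(s)\big)\Big).
\]
Thus $g(s)<0$ means that, in each pair $\cV(s),\cO_i(s)$, no corner of one
rectangle lies in the other. If $g(s)\le-\eps$, then each of these corners
is at distance at least $\eps$ from the other rectangle.

\section{Penetration depth of two rectangles}

\begin{definition}
For rectangles $A,B$, the \emph{overlap} in the direction of a unit vector
$e$ and the \emph{signed penetration depth} are
\[
  h(e):=\max_{a\in A,\ b\in B}e\cdot(a-b),
  \qquad
  \delta(A,B):=\min_{\|e\|=1}h(e).
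\]
We write $\delta_i(s):=\delta(\cV(s),\cO_i(s))$.
\end{definition}

Replacing $e$ by $-e$ shows that $\delta(A,B)=\delta(B,A)$. Two compact
convex sets are disjoint if and only if a line separates them strictly, so
\begin{equation}\label{eq:sign}
  A\cap B=\emptyset\quad\Longleftrightarrow\quad\delta(A,B)<0.
\end{equation}

\begin{lemma}\label{lem:speed}
Assume (H2). Then $|\delta_i(t)-\delta_i(s)|\le\vmax\,|t-s|$ for all $i$ and
all $s,t\in[0,T]$.
\end{lemma}

\begin{proof}
A linear function on a rectangle attains its extrema at corners. Hence
\[
  \delta_i(s)=\min_{\|e\|=1}\ \max_{j,j'}\
              e\cdot\big(X_j(s)-X^i_{j'}(s)\big).
\]
Each scalar product is $\vmax$-Lipschitz in $s$ by (H2), and taking maxima
and minima preserves this property.
\end{proof}

The next lemma contains all the geometry needed for the criterion. The idea
is that a shortest translation which removes the overlap brings a corner
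onto a side and is perpendicular to that side. Undoing the translation
pushes the corner straight into the rectangle.

\begin{lemma}\label{lem:corner}
Let $A,B$ be intersecting rectangles with half lengths at least $\dmin$, and
let $\delta:=\delta(A,B)$. Then some corner of one of them is at distance at
most $\max(\delta-2\dmin,0)$ from the other. In particular, if
$\delta\le2\dmin$, one of the rectangles contains a corner of the other.
\end{lemma}

\begin{proof}
The set $K:=A-B=\{a-b\mid a\in A,\ b\in B\}$ is a convex polygon containing
$0$. It is the intersection of the half-planes
$\{x\mid\nu\cdot x\le h(\nu)\}$, where $\nu$ runs over the outer unit
normals of its sides. Choose a side $E$ whose normal $\nu$ has the smallest
value $h(\nu)\ge0$. The closed disk with center $0$ and radius $h(\nu)$ lies
in all these half-planes, hence in $K$. It follows that $h(e)\ge h(\nu)$ for
every unit vector $e$, and that $h(\nu)\nu\in K$. Therefore
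\begin{equation}\label{eq:foot}
  h(\nu)=\delta\qquad\text{and}\qquad\delta\nu\in E.
\end{equation}

Let $F$ be the set of points $a\in A$ maximizing $\nu\cdot a$, and $G$ the
set of points $b\in B$ minimizing $\nu\cdot b$. Each is a corner or a side
perpendicular to $\nu$, and $E=F-G$. After exchanging $A$ with $B$ and $\nu$
with $-\nu$ if necessary, we may assume that $F$ is at least as long as $G$.
Since $E$ is not a point, $F$ is then a side of $A$, with outer normal
$\nu$.

By \eqref{eq:foot}, the segment $G+\delta\nu$ (possibly a point) meets $F$.
It lies on the same line as $F$ and is not longer, so one of its endpoints
belongs to $F$. Thus $B$ has a corner of the form
\[
  b=a-\delta\nu\qquad\text{with }a\in F.
\]
The sides of $A$ perpendicular to $F$ have length at least $2\dmin$, so
$a-r\nu\in A$ for all $r\in[0,2\dmin]$. Taking $r=\min(\delta,2\dmin)$ gives
the claim.
\end{proof}

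\section{Collision avoidance}

\subsection{Avoidance at the discrete times}
We can now prove the corner criterion. It contains
\cite[Lemma~4.3]{XBBG}, where $(iii)$ is replaced by the stronger assumption
$\vmax\,\Dt_n<\dmin$.

\begin{theorem}\label{thm:main}
Let the vehicle and the obstacles be rectangles satisfying (H1)--(H2).
Suppose that
\begin{itemize}
\item[$(i)$] the time $t_n$ is collision-free;
\item[$(ii)$] $g(t_{n+1})<0$;
\item[$(iii)$] $\vmax\,\Dt_n\le2\dmin$.
\end{itemize}
Then the time $t_{n+1}$ is collision-free.
\end{theorem}

\begin{proof}
Fix $i$. We have $\delta_i(t_n)<0$ by $(i)$ and \eqref{eq:sign}, hence
$\delta_i(t_{n+1})<2\dmin$ by $(iii)$ and Lemma~\ref{lem:speed}. If
$\cV(t_{n+1})$ and $\cO_i(t_{n+1})$ intersected, then by
Lemma~\ref{lem:corner} one would contain a corner of the other, contrary
to~$(ii)$.
\end{proof}

Induction on $n$ gives \cite[Corollary~4.5]{XBBG}, with the larger step.

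\begin{corol}
Assume (H1)--(H2) and $\vmax\,\Dt_n\le2\dmin$ for $0\le n<N$. If $t_0$ is
collision-free and $g(t_n)<0$ for $1\le n\le N$, then $t_1,\dots,t_N$ are
collision-free.
\end{corol}

\begin{remark}
Assumptions (H2) and $(iii)$ only serve to ensure that each vector
$X_j-X^i_{j'}$ changes by at most $2\dmin$ in norm from $t_n$ to $t_{n+1}$.
Under this condition the theorem applies to any sequence of positions, for
instance one produced by a Runge-Kutta scheme, whether or not it lies on an
exact trajectory.
\end{remark}

\subsection{Avoidance on the whole time interval}
Between two tests, a corner may enter an obstacle and leave it again. As
proposed in \cite[Remark~4.8]{XBBG}, this can be prevented by a margin. We
need the following well-known counterpart of Lemma~\ref{lem:corner}.

\begin{lemma}\label{lem:apart}
If the rectangles $A,B$ are disjoint, then some corner of one of them is at
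distance at most $-\delta(A,B)$ from the other.
\end{lemma}

\begin{proof}
Take $a\in A$ and $b\in B$ at minimal distance $r>0$, and let $e:=(b-a)/r$.
By convexity, $a$ maximizes $e\cdot x$ over $x\in A$ and $b$ minimizes it
over $x\in B$. Hence $\delta(A,B)\le h(e)=-r$. If neither $a$ nor $b$ is a
corner, both lie on sides perpendicular to $e$. We then slide them along
these sides by the same vector until one reaches a corner. Their distance is
still $r\le-\delta(A,B)$.
\end{proof}

\begin{prop}\label{prop:margin}
Assume (H1)--(H2) and let $\eps>0$. Suppose that $t_0$ is collision-free,
that $g(t_n)\le-\eps$ for $0\le n\le N$, and that
$\vmax\,\Dt_n<2(\dmin+\eps)$ for $0\le n<N$. Then every $t_n$ is
collision-free, and for all $i$ and $0\le n<N$,
\begin{equation}\label{eq:between}
  \delta_i(s)\le-\eps+\vmax\,\frac{\Dt_n}{2},
  \qquad s\in[t_n,t_{n+1}].
\end{equation}
In particular:
\begin{itemize}
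\item[$(i)$] if $\vmax\,\Dt_n<2\eps$ for all $n$, then every $s\in[0,T]$ is
collision-free;
\item[$(ii)$] if $\vmax\,\Dt_n\le2\eps$ for all $n$, then the vehicle never
meets the interior of an obstacle, and $g\le0$ on $[0,T]$.
\end{itemize}
\end{prop}

\begin{proof}
Fix $i$. At each time $t_n$, every corner of $\cV$ or $\cO_i$ is at distance
at least $\eps$ from the other rectangle. Suppose that the two are disjoint
at $t_n$. Then $\delta_i(t_n)\le-\eps$ by Lemma~\ref{lem:apart}, and
$\delta_i(t_{n+1})<2\dmin+\eps$ by Lemma~\ref{lem:speed}. If they
intersected at $t_{n+1}$, Lemma~\ref{lem:corner} would give a corner at
distance less than $\eps$ from the other rectangle. So they are disjoint at
$t_{n+1}$.

By induction, they are disjoint and $\delta_i(t_n)\le-\eps$ at all the times
$t_n$. Each $s\in[t_n,t_{n+1}]$ is within $\Dt_n/2$ of an endpoint, so
Lemma~\ref{lem:speed} gives \eqref{eq:between}. Now $(i)$ follows from
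\eqref{eq:sign}. In case $(ii)$ we have $\delta_i(s)\le0$. The rectangles
then lie in opposite closed half-planes, and neither meets the interior of
the other.
\end{proof}

\section{Examples}

\subsection{Scenario 1: the time step is optimal}
Let $\vmax,\eta>0$ and $L:=\dmin+\eta$. The vehicle drives straight towards
a fixed obstacle placed across its lane:
\[
  \cV(s)=(\vmax s-2L,\,0)+[-L,L]\times[-\dmin,\dmin],
  \qquad
  \cO_1=[-\dmin,\dmin]\times[-L,L].
\]
At $t_0=0$ the rectangles are disjoint. At $t_1=2L/\vmax$ they form a cross
centered at the origin. Nevertheless
\[
  g(t_0)=g(t_1)=-\eta,\qquad \vmax\,\Dt_0=2\dmin+2\eta .
\]
Since $\eta$ is arbitrary, the bound $2\dmin$ in Theorem~\ref{thm:main}
cannot be increased. The choice $\eta=\eps$ shows that equality cannot be
allowed in the assumption $\vmax\,\Dt_n<2(\dmin+\eps)$ of
Proposition~\ref{prop:margin}.

\subsection{Scenario 2: the test must be strict}
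Let $\cO_1=[-1,1]^2$ and $\cV(s)=(s-3,0)+[-1,1]^2$ for $s\in[0,6]$. All
corners stay on the lines $y=\pm1$. Thus $g\le0$ at all times, although the
vehicle drives through the obstacle. However small the step, $g<0$ cannot be
weakened to $g\le0$ in Theorem~\ref{thm:main}. When a closed constraint is
needed, as in the HJB approach, one can impose $g+\eps\le0$ with $\eps>0$.

\subsection{Scenario 3: a rotating vehicle}
This example explains why \eqref{eq:between} is stated for $\delta_i$ rather
than for $g$. Let $\cV(s)=R_s([-1,1]^2)$ and $\cO_1=[9,11]\times[-1,1]$, with
$t_0=0$ and $t_1=\pi/2$. Then $\vmax=\sqrt2$ and $g(t_0)=g(t_1)=-8$, while
the corner $(9,1)$ gives
\[
  g(\pi/4)\ \ge\ 1-5\sqrt2\ >\ -8+\vmax\,\frac{\Dt_0}{2}.
\]
Hence the intermediate estimate for $g$ in \cite[Lemma~4.7$(ii)$]{XBBG} can
fail under rotation. The avoidance property derived from it there remains
true after a collision-free start, by Proposition~\ref{prop:margin}.

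\section{Conclusion}

For rectangles with half lengths at least $\dmin$, the corner test can only
miss a collision of depth greater than $2\dmin$. Since the depth changes no
faster than the corners move relative to each other, the criterion of
\cite{XBBG} follows, with the optimal condition $\vmax\Dt\le2\dmin$. The
level set function is unchanged, so the larger step applies directly to the
trajectory reconstruction of that paper.

\end{document}
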